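\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sat}{\mathrm{sat}}

\begin{document}
\title{Proportional Representation in Multi-Stage Approval Voting with Heats: The Optimal Asymptotic Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Proportional Representation in Multi-Stage Voting}
\institute{}
\maketitle

\begin{abstract}
Committees are often elected in stages: candidates compete in heats, and each heat passes a shortlist to the next stage. We determine how much proportional representation can survive this process. Ballots are approval ballots, a heat sees only the approvals of candidates in its own part of the bracket, and shortlist sizes do not increase from stage to stage. Suppose that a fraction $\alpha$ of the voters agree on enough candidates to fill all $k$ seats. As $k\to\infty$, the largest average satisfaction that \emph{any} procedure can guarantee them on all $t$-stage brackets is $(g_t(\alpha)+o(1))k$, where $g_t(\alpha)$ is the value of an extremal problem about $t$ successive conditional expectations. Thiele rules tuned to $\alpha$ attain this optimum. For small $\alpha$ we have $g_t(\alpha)\sim(t\alpha)^t$. As $t\to\infty$, the optimum tends to $\max\{0,2-1/\alpha\}$, so on deep brackets no procedure has a better guarantee than plain Approval Voting. For Thiele rules, a loss of order $\alpha^t$ occurs even with one heat per stage, provided that every stage discards a constant fraction of its pool.
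\end{abstract}

\section{Introduction}

In approval-based multi-winner voting, $n$ voters each approve some candidates, and a committee of size $k$ is elected~\cite{LS}. Proportionality asks that a like-minded fraction $\alpha$ of the voters approve about $\alpha k$ winners. For a single stage this goal is well understood. Proportional Approval Voting (PAV) meets it up to one seat on average~\cite{Aziz18,Skowron}, and in particular satisfies Justified Representation~\cite{Aziz17}.

Large fields of candidates, however, are rarely handled in one stage. Prizes have longlists, contests have semi-finals, and proposals are screened in batches. Gong et al.~\cite{Gong} introduced a framework for multi-stage multi-winner voting in order to learn which properties survive several stages and which rules a designer should combine. Their framework has one pool of candidates per stage. They mention knockout procedures, such as the Cup, as lying outside it.

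In this paper, we answer their two questions for proportional representation, in a framework that also allows parallel heats. We identify the best asymptotic guarantee that any procedure can offer, for every number of stages and every group size, and we show which rules attain it.

\subsection{Technical Contributions}

Start with the indicator function of an event of probability $\alpha$, and average it over the cells of $t$ partitions, one after another. Let $g_t(\alpha)$ be the infimum of the mean value that remains on the event (Definition~\ref{def:g}).

Our main result is that $g_t(\alpha)$ is the optimal share of seats for a group of $\alpha n$ voters with $k$ commonly approved candidates. For any nonincreasing shortlist sizes, suitable Thiele rules, depending on $\alpha$, give such a group $g_t(\alpha)k-O(t\sqrt k/\alpha)$ approved winners on average, on every $t$-stage bracket (Theorem~\ref{thm:pos}). No procedure can guarantee more than $g_t(\alpha)k$ on all such brackets (Theorem~\ref{thm:neg}). The impossibility uses no axioms and no computational assumptions. It only requires that a heat does not see the approvals of candidates elsewhere in the bracket.

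We then evaluate $g_t$ (Theorem~\ref{thm:val}), with the following consequences.
\begin{itemize}
\item For fixed $t$ and small $\alpha$, the optimal share is $(1+o(1))(t\alpha)^t$.
\item For fixed $t$, the smallest group size at which a deterministic procedure can promise some representation on all brackets is $\Theta(n/k^{1/t})$. In a single stage, $n/k$ voters suffice (Corollary~\ref{cor:jr}).
\item On deep brackets, even with pairwise matches only, no procedure improves on the guarantee of Approval Voting. In particular, no positive share can be promised to a minority independently of the depth (Corollary~\ref{cor:cup}).
\item PAV is optimal up to a factor that depends only on $t$, but it is not optimal. With two stages it may give half of the electorate a share close to $1/4$, whereas the optimum is $7/16$ (Theorem~\ref{thm:pav}).
\end{itemize}

Finally, we return to one heat per stage. If each stage discards a constant fraction of its pool, every combination of Thiele rules still has share $O(\alpha^t)$ for fixed $t$ (Theorem~\ref{thm:serial}). In particular, no pair of Thiele rules satisfies Justified Representation when electing $10$ candidates from a shortlist of $20$.

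\subsection{Other Related Work}

The closest work is that of Gong et al.~\cite{Gong}. Their Appendix~A.2 asserts that a composition of Thiele rules satisfies Justified Representation if each stage does. This assertion is incorrect: the candidates who represent a group when its common candidates are eliminated may themselves be eliminated later. An earlier example of Aziz~\cite{AzizNote} for reverse sequential PAV, which removes one candidate per stage, already has this form. Papasotiropoulos~\cite{Papa} recently proved that this rule has proportionality degree zero, and gave positive bounds in terms of the number of removed candidates. Our constructions for one heat per stage follow the same pattern of displacing and then discarding. Those results concern one rule, while ours optimize over all procedures for a given number of stages.

Average satisfaction is the standard quantitative measure of proportionality~\cite{Aziz18,Skowron}, and its single-stage value for Approval Voting is due to Skowron et al.~\cite{Rankings}. Elkind, Han and Xia~\cite{EHX} ask when an axiom can be recovered after shortlisting, and give a negative example for the core. Borodin et al.~\cite{Borodin} study the distortion of single-winner primaries. Unlike in their model, our whole electorate votes in every heat.

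Several of our tools have precedents elsewhere. Indyk et al.~\cite{Indyk} proved a lower bound of roughly $\sqrt k$ for composable core-sets for maximum coverage. Theorem~\ref{thm:neg} shares their idea of hiding the relevant set among indistinguishable ones. For $t=2$, our extremal problem is that of minimizing the covariance of two conditional probabilities of one event. It was solved by Arieli et al.~\cite{Arieli} for $\alpha=1/2$ and by Kravchenko~\cite{Krav} for all $\alpha$, and duality is a standard method in that literature. The randomized rounding in Lemma~\ref{lem:weights} is borrowed from work on calibration~\cite{KF}. The scheme that we use for large $t$ is the counter-current heat exchanger~\cite{MP}. To our knowledge, the connection between these problems and voting is new.

\section{A Framework for Multi-Stage Voting with Heats}

An election consists of a set $C$ of candidates, a set $V$ of $n$ voters, and a ballot $A_v\subseteq C$ for each $v\in V$. We write $u_v(S)=|A_v\cap S|$ and $x_+=\max\{x,0\}$. Throughout, a \emph{size vector} is a sequence of integers $k_1\ge\dots\ge k_t=k\ge1$.

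\begin{definition}[\bf Brackets]
A $t$-stage bracket is a rooted tree whose leaves are the candidates, all at distance $t$ from the root. A node at height $r\ge1$ is a \emph{heat} of stage $r$, and it selects a \emph{shortlist} of $k_r$ candidates from its \emph{pool}. The pool of a first-stage heat is its set of leaves, of which there must be at least $k_1$. The pool of a later heat is the union of the shortlists of its children. The shortlist $W$ of the root is the winning committee. A bracket is \emph{serial} if it has one heat per stage.
\end{definition}

Serial brackets with strictly decreasing sizes are the framework of~\cite{Gong}.

\subsection{Procedures and Thiele Rules}

\begin{definition}[\bf Procedures]
A procedure specifies, for every bracket and every heat, how the shortlist is chosen from the pool as a function of the ballots restricted to the candidates below that heat.
\end{definition}

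The choice may depend on the names of voters and candidates, on the whole tree, and on the approvals of candidates already eliminated below the heat. In a randomized procedure, the heats also share a random seed that is independent of the ballots.

For a nondecreasing function $\omega$ with $\omega(0)=0$, the \emph{$\omega$-Thiele rule} selects a set $S$ of the required size with the largest score $\sum_v\omega(u_v(S))$. Approval Voting (AV) has $\omega(x)=x$, and PAV has $\omega(x)=1+\frac12+\dots+\frac1x$. A \emph{Thiele procedure} uses an $\omega_r$-Thiele rule in every heat of stage $r$. Our positive results hold however ties are broken.

\subsection{Measures of Proportionality}

For a nonempty group $G\subseteq V$, put
\[
\ell(G)=\Big|\bigcap_{v\in G}A_v\Big|,\qquad \sat(G,W)=\frac1{|G|}\sum_{v\in G}u_v(W).
\]
A committee $W$ satisfies \emph{Justified Representation} if $\sat(G,W)>0$ whenever $|G|\ge n/k$ and $\ell(G)\ge1$. Our lower bounds have the form $\sat(G,W)\ge\min\{\ell(G),d\}$ for all $G$ with $|G|\ge\alpha n$.

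Such a bound is immediate if all common candidates of $G$ are elected. Otherwise, we fix a common candidate $c\notin W$, and we let $s$ be the stage at which $c$ is eliminated. We denote by $S_s,\dots,S_t=W$ the shortlists of the heats above $c$ in stages $s,\dots,t$, and call them the \emph{trajectory} of $c$.

\begin{definition}[\bf Averaging schemes]\label{def:g}
Let $0<\alpha<1$. A $(t,\alpha)$-scheme consists of a finite probability space $\Omega$ with positive point masses, an event $\Gamma$ of probability $\alpha$, and partitions $\mathcal P_1,\dots,\mathcal P_t$ of $\Omega$. Let $P_r$ denote conditional expectation given $\mathcal P_r$, and set
\[
f_0=\one_\Gamma,\qquad f_r=P_rf_{r-1}.
\]
The \emph{value} of the scheme is $\E[f_t\mid\Gamma]$. The infimum of the values of all $(t,\alpha)$-schemes is denoted by $g_t(\alpha)$.
\end{definition}

The partitions need not be nested. One can think of $\Omega$ as the electorate and of $\Gamma$ as the group. Then $f_r$ is the fraction of the $r$-th shortlist that a voter approves, and $\mathcal P_r$ records which voters the $r$-th heat cannot tell apart.

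\section{Quantitative Study for Multi-Stage Procedures}

We first show that the share $g_t(\alpha)$ can be preserved, and then that it cannot be exceeded. After that we evaluate it and turn to PAV and to serial brackets.

\subsection{Preserving Representation in Multi-Stages}

\begin{theorem}[\bf Thiele rules preserve the share $g_t(\alpha)$]\label{thm:pos}
For every $\alpha\in(0,1)$ and every size vector, there is a Thiele procedure such that, in every election and on every $t$-stage bracket, each group $G$ with $|G|\ge\alpha n$ has
\[
\sat(G,W)\ \ge\ \min\Big\{\ell(G),\ g_t(\alpha)\,k-\frac{3t\sqrt k}{\alpha}\Big\}.
\]
\end{theorem}

The idea is to attach Lagrange multipliers to the constraints $f_r=P_rf_{r-1}$. The multiplier of stage $r$ is a function of one real variable, so it can serve as the marginal weight of a Thiele rule. Optimality of the shortlist then makes the corresponding term of the Lagrangian nonpositive, up to a rounding error. The next two lemmas carry out these steps.

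\begin{lemma}\label{lem:weights}
For every integer $N\ge1$, there are $N$-Lipschitz functions $a_1,\dots,a_t\colon[0,1]\to[0,1]$ with the following property. Every random vector $z=(z_0,\dots,z_t)$ that takes finitely many values in $\{0,1\}\times[0,1]^t$ and has $\Pr(z_0=1)=\alpha$ satisfies
\begin{equation}\label{eq:lag}
\E[z_0z_t]+\sum_{r=1}^t\E\big[(z_{r-1}-z_r)\,a_r(z_r)\big]\ \ge\ \alpha g_t(\alpha)-\frac tN.
\end{equation}
\end{lemma}

\begin{proof}
The functions $\varphi_j(x)=(1-|Nx-j|)_+$, for $0\le j\le N$, sum to $1$ on $[0,1]$. We look for $a_r=\sum_ja_{r,j}\varphi_j$ with all $a_{r,j}\in[0,1]$. Any such function is $N$-Lipschitz and takes values in $[0,1]$.

The left side of~\eqref{eq:lag} is affine in $(a_{r,j})$, which ranges over a cube. Its vector of coefficients depends linearly on the law of $z$, and so ranges over a convex set in a finite-dimensional space. By the minimax theorem~\cite{Sion}, it suffices to find suitable $a_{r,j}$ for each fixed law of $z$.

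Given $z$, draw $J_1,\dots,J_t$ independently with $\Pr(J_r=j\mid z)=\varphi_j(z_r)$. Form a scheme on the support of $(z,J_1,\dots,J_t)$, in which $\Gamma=\{z_0=1\}$ and $\mathcal P_r$ is the partition by the value of $J_r$. We have
\[
\E[(z_{r-1}-z_r)a_r(z_r)]=\sum_ja_{r,j}\,\E[(z_{r-1}-z_r)\one_{J_r=j}].
\]
Set $a_{r,j}=1$ if the last expectation is positive, and $a_{r,j}=0$ otherwise. The sum then equals $d_r:=\E[(P_r(z_{r-1}-z_r))_+]$. Now write
\[
f_r-z_r=P_r(f_{r-1}-z_{r-1})+P_r(z_{r-1}-z_r)+(P_rz_r-z_r).
\]
Since $|z_r-J_r/N|\le1/N$, the last term has absolute value at most $2/N$. It has mean zero, so its positive part has mean at most $1/N$. Applying Jensen's inequality to the first term gives
\[
\E[(f_r-z_r)_+]\le\E[(f_{r-1}-z_{r-1})_+]+d_r+1/N.
\]
As $f_0=z_0$, we obtain $\alpha g_t(\alpha)\le\E[z_0f_t]\le\E[z_0z_t]+\sum_rd_r+t/N$, which is~\eqref{eq:lag}.
\qed
\end{proof}

For a nonempty set $T$ of candidates, let $z_T$ be the random variable $u_v(T)/|T|$, where $v$ is a uniformly random voter.

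\begin{lemma}\label{lem:swap}
Let $a\colon[0,1]\to[0,1]$ be $N$-Lipschitz, and let $S$ be a shortlist of size $K$ selected by the Thiele rule with $\omega(x)=\sum_{j=1}^xa(j/K)$ for $0\le x\le K$. Let $T$ be a subset of the pool such that either $|T|\ge K$, or $T=\{c\}$ with $c\notin S$. Then $\E[(z_T-z_S)\,a(z_S)]\le N/K$.
\end{lemma}

\begin{proof}
Put $\gamma(c)=\E[z_{\{c\}}a(z_S)]$. We must show that the average of $\gamma$ over $T$ exceeds its average over $S$ by at most $N/K$.

Replace a member $d$ of $S$ by a candidate $c\notin S$ of the pool. A voter who approves $c$ but not $d$ gains $a(z_S+1/K)\ge a(z_S)-N/K$. A voter who approves $d$ but not $c$ loses $a(z_S)$. The total score does not increase, so $\gamma(c)\le\gamma(d)+N/K$. This settles the case $T=\{c\}$.

If $|T|\ge K$, let $T'$ consist of $K$ members of $T$ with the largest values of $\gamma$. The average over $T'$ is at least the average over $T$. Matching $T'\setminus S$ with $S\setminus T'$ gives the claim.
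\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:pos}]
Take $N=\lceil\sqrt k\,\rceil$ and the functions of Lemma~\ref{lem:weights}. In stage $r$, use $\omega_r(x)=\sum_{j=1}^xa_r(j/k_r)$.

Let $S_s,\dots,S_t$ be the trajectory of a losing common candidate $c$ of $G$. Draw a uniformly random voter. If she belongs to $G$, set $z_0=1$ with probability $\alpha n/|G|$, and in all other cases set $z_0=0$. Then $\Pr(z_0=1)=\alpha$ and $z_0\le z_{\{c\}}$. Put $z_r=z_0$ for $r<s$ and $z_r=z_{S_r}$ for $r\ge s$, so that $\E[z_0z_t]=\alpha\,\sat(G,W)/k$.

Consider the $r$-th summand in~\eqref{eq:lag}. It vanishes for $r<s$. For $r=s$ it is at most $N/k_s$, by Lemma~\ref{lem:swap} with $T=\{c\}$ and because $a_s\ge0$. For $r>s$ it is at most $N/k_r$, by Lemma~\ref{lem:swap} with $T=S_{r-1}$. Hence
\[
\frac{\alpha\,\sat(G,W)}k\ \ge\ \alpha g_t(\alpha)-\frac tN-\frac{tN}k\ \ge\ \alpha g_t(\alpha)-\frac{3t}{\sqrt k},
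\]
as required.
\qed
\end{proof}

\subsection{Losing Representation in Multi-Stages}

\begin{theorem}[\bf No procedure preserves more than $g_t(\alpha)$]\label{thm:neg}
Let $\alpha\in(0,1)$ be rational, let $0<\varepsilon\le1$, and fix a size vector. There is a $t$-stage bracket on which every procedure admits an election and a group $G$ with
\[
|G|=\alpha n,\qquad\ell(G)\ge k,\qquad\sat(G,W)\le(g_t(\alpha)+\varepsilon)\,k.
\]
For a randomized procedure, the last bound holds in expectation. The number of heats is bounded in terms of $t$, $\varepsilon$ and $k_1/k$.
\end{theorem}

We turn an averaging scheme into a random election. Each heat has one secret child, its heir, and following the heirs from the root leads to the candidates of $G$. The ballots visible to a heat carry no information about its own heir. Thus the winners arrive almost entirely through other children, and each such step applies one of the operators $P_r$.

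\begin{proof}
Choose a scheme of value $g\le g_t(\alpha)+\varepsilon/2$. The value is continuous in the point masses, so we may take them to be rational.

\emph{The bracket.} For $r=t,t-1,\dots,1$, let $M_r$ be the least power of two with
\begin{equation}\label{eq:M}
M_r\ \ge\ \frac{2t}{\varepsilon}\cdot\frac{k_1}{k}\cdot\prod_{j>r}M_j.
\end{equation}
Each heat of stage $r\ge2$ has $M_r$ children. Each first-stage heat has $M_1k\ge k_1$ candidates, divided into $M_1$ \emph{slates} of size $k$. In this proof we regard the slates as its children. Stage $r$ has $\prod_{j>r}M_j$ heats.

\emph{The ballots.} Let $h$ assign to each heat $e$ one of its children $h(e)$, the \emph{heir} of $e$. Given $h$, generate a random ballot by assigning a type $X_e\in\Omega$ to every heat and slate, from the root downwards. The type of the root is drawn from $\Omega$. If $e$ is a heat of stage $r$, its heir receives the type $X_e$. Each of its other children receives an independent draw from $\Omega$, conditioned on the cell of $\mathcal P_r$ that contains $X_e$. The ballot is the union of the slates whose type lies in $\Gamma$. Note that every type has the distribution of $\Omega$.

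Let $\mu_h$ be the law of this ballot. There are finitely many $h$ and all probabilities are rational, so some $n$ makes every $n\mu_h(A)$ an integer. To obtain a random election, choose the heirs uniformly and independently, take $n\mu_h(A)$ copies of each ballot $A$, and give them to the $n$ voters in uniformly random order.

Let $G$ be the set of supporters of the slate reached from the root by following heirs. This slate has the type of the root. Hence $|G|=\alpha n$ and $\ell(G)\ge k$.

\emph{A heat cannot find its heir.} Fix a heat $e$ of stage $r$. Given the cell of $\mathcal P_r$ that contains $X_e$, the type $X_e$ is itself a draw from that cell. So the types of all $M_r$ children are independent draws from the cell, whichever child is the heir. The types further down are generated from these without reference to $h(e)$. Therefore the restriction of $\mu_h$ to the candidates below $e$ does not depend on $h(e)$.

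Given $h$, the list of ballots restricted to those candidates is a uniformly random ordering of a multiset that is determined by this restriction. The coordinates of $h$ are independent, so the list is independent of $h(e)$. The shortlist of $e$ is a function of the list and the seed, and is also independent of $h(e)$. In expectation, it therefore has $k_r/M_r$ members below the heir.

Call a candidate \emph{ordinary} if the path from the root to its slate never steps from a heat to the heir of that heat. A winner that is not ordinary is shortlisted by some heat while lying below its heir. By~\eqref{eq:M}, the expected number of such winners is at most
\[
\sum_{r=1}^t\frac{k_r}{M_r}\prod_{j>r}M_j\ \le\ \frac{\varepsilon k}2.
\]

\emph{Ordinary candidates.} Fix $h$ and an ordinary candidate. Let $Y_t,\dots,Y_0$ be the types along the path from the root to its slate. They form a Markov chain in which the step from $Y_r$ to $Y_{r-1}$ resamples within a cell of $\mathcal P_r$. Thus $\E[f_{r-1}(Y_{r-1})\mid Y_r]=f_r(Y_r)$, and
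\[
\Pr(Y_0\in\Gamma\mid Y_t\in\Gamma)=\E[f_t\mid\Gamma]=g.
\]
In other words, exactly a fraction $g$ of $G$ approves the candidate.

It follows that the expectation of $\sat(G,W)$ is at most $gk+\varepsilon k/2\le(g_t(\alpha)+\varepsilon)k$. Some choice of the heirs and of the order of the voters meets this bound, in expectation over the seed alone.
\qed
\end{proof}

\subsection{The Optimal Share}

By Theorems~\ref{thm:pos} and~\ref{thm:neg}, for rational $\alpha$ the best guarantee for groups with $|G|\ge\alpha n$ and $\ell(G)\ge k$ lies between $g_t(\alpha)k-3t\sqrt k/\alpha$ and $g_t(\alpha)k$. This holds for every size vector, so longer shortlists do not change the worst case over all brackets.

\begin{theorem}[\bf The optimal share decays with the number of stages]\label{thm:val}
Let $t\ge1$ and $0<\alpha<1$.
\begin{enumerate}
\item[(i)] We have $\alpha^t\le g_t(\alpha)\le\big(\frac{t\alpha}{1+(t-1)\alpha}\big)^t$. For fixed $t$, $g_t(\alpha)/(t\alpha)^t\to1$ as $\alpha\to0$.
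\item[(ii)] If $\alpha<1/2$, then $g_t(\alpha)\le(4\alpha(1-\alpha))^{t/2}$. If $\alpha\ge1/2$, then
$2-1/\alpha\le g_t(\alpha)\le2-1/\alpha+1/\sqrt t$.
\item[(iii)] For two stages,
\[
g_2(\alpha)=\begin{cases}
4\alpha^2/(1+\alpha)^2&\text{if }\alpha\le1/3,\\
(9\alpha-1)/8&\text{if }1/3\le\alpha\le2/3,\\
\alpha(3-2\alpha)/(2-\alpha)^2&\text{if }\alpha\ge2/3.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Part~(iii) is a reformulation of a theorem of Kravchenko~\cite{Krav}.

\begin{proof}
(i) Let $\Omega$ consist of one point $\Gamma$ of mass $\alpha$ and $t$ points of mass $(1-\alpha)/t$. Let $\mathcal P_r$ join $\Gamma$ with the $r$-th of these points and leave the others as singletons. Each step multiplies the value on $\Gamma$ by $t\alpha/(1+(t-1)\alpha)$. This gives the upper bound.

Now take any scheme. Put $\rho_r=f_{r-1}/f_r$, with $\rho_r=0$ where $f_r=0$. Since $f_r>0$ wherever $f_{r-1}>0$, we have $\rho_1\cdots\rho_t=1/f_t$ on $\Gamma$. Moreover, $\E[\rho_r\one_B]\le\Pr(B)$ for every union $B$ of cells of $\mathcal P_r$, and in particular $\E[\rho_r]\le1$. Suppose that $\emptyset\ne\Gamma'\subseteq\Gamma$, and that each $B_r\supseteq\Gamma'$ is a union of cells of $\mathcal P_r$. The AM--GM inequality and Jensen's inequality give
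\begin{equation}\label{eq:amgm}
\sum_r\Pr(B_r)\ \ge\ \E\Big[\one_{\Gamma'}\sum_r\rho_r\Big]\ \ge\ t\,\E\big[\one_{\Gamma'}f_t^{-1/t}\big]\ \ge\ \frac{t\Pr(\Gamma')}{\E[f_t\mid\Gamma']^{1/t}}.
\end{equation}
Taking $\Gamma'=\Gamma$ and $B_r=\Omega$ shows that $g_t(\alpha)\ge\alpha^t$.

For the limit, we choose the sets $B_r$ almost disjoint. It suffices to consider schemes of value at most $(t\alpha)^t$. Fix $M>t+1$. Let $\Gamma'$ be the part of $\Gamma$ on which $f_t\le M(t\alpha)^t$ and all $\rho_r\le M/\alpha$. By Markov's inequality, $\Pr(\Gamma')\ge\alpha(1-(t+1)/M)$. Put $\Lambda=(tM)^t$ and
\[
B_r=\{\alpha^r/\Lambda\le f_r\le\Lambda\alpha^r\}.
\]
On $\Gamma'$ we have $f_r=1/(\rho_1\cdots\rho_r)=f_t\,\rho_{r+1}\cdots\rho_t$, which implies $\Gamma'\subseteq B_r$.

At a point of $B_r\cap B_{r'}$ with $r<r'$, we have $\rho_{r+1}\cdots\rho_{r'}\ge\alpha^{r-r'}/\Lambda^2$. So some $\rho_j$ is at least $1/(\alpha\Lambda^2)$ there. Such points have total probability at most $t\alpha\Lambda^2$, and hence $\sum_r\Pr(B_r)\le1+t^2\Lambda^2\alpha$. By~\eqref{eq:amgm},
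\[
\E[f_t\mid\Gamma]\ \ge\ \frac{\Pr(\Gamma')}{\alpha}\,\E[f_t\mid\Gamma']\ \ge\ (t\alpha)^t\,\frac{(1-(t+1)/M)^{t+1}}{(1+t^2\Lambda^2\alpha)^t}.
\]
Let $\alpha\to0$ and then $M\to\infty$.

(ii) In every scheme $f_t\le1$ and $\E[f_t]=\alpha$. So $\E[f_t\one_\Gamma]\ge2\alpha-1$, which is the lower bound.

For the upper bounds, let $q=\lceil t/2\rceil$. Let $\Gamma$ consist of points $x_1,\dots,x_q$ of mass $\alpha/q$, and let its complement consist of points $y_1,\dots,y_q$ of mass $(1-\alpha)/q$. The cells of $\mathcal P_r$ are the pairs $\{x_i,y_j\}$ with $i+j-1=r$ and the remaining singletons. Every pair occurs, since $2q-1\le t$. The common value $\theta_{i,j}$ of $x_i$ and $y_j$ just after they are averaged satisfies
\[
\theta_{i,j}=\alpha\,\theta_{i,j-1}+(1-\alpha)\,\theta_{i-1,j},\qquad\theta_{i,0}=1,\quad\theta_{0,j}=0.
\]
So $\theta_{i,j}$ is the probability that independent trials with success probability $\alpha$ produce $j$ successes before $i$ failures. Let $F$ be the number of failures before the $q$-th success. The value of the scheme is
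\[
\frac1q\sum_{i=1}^q\theta_{i,q}=\frac1q\sum_{i=1}^q\Pr(F<i)=\frac{\E[(q-F)_+]}q.
\]
This is at most $\Pr(F<q)$, the probability of at least $q$ successes in $2q-1$ trials. For $\alpha<1/2$, that probability is at most $4^{q-1}\alpha^q(1-\alpha)^{q-1}\le(4\alpha(1-\alpha))^{t/2}$. For $\alpha\ge1/2$, we have $\E F=q(1-\alpha)/\alpha\le q$ and $\operatorname{Var}F=q(1-\alpha)/\alpha^2\le2q$. Therefore
\[
\frac{\E[(q-F)_+]}q\le\frac{q-\E F+\frac12\sqrt{\operatorname{Var}F}}q\le2-\frac1\alpha+\frac1{\sqrt t}.
\]

(iii) Since $P_2$ is self-adjoint, $\E[\one_\Gamma f_2]=\alpha^2+\operatorname{cov}(P_1\one_\Gamma,P_2\one_\Gamma)$. By~\cite[Theorem~1.2]{Krav}, the least covariance of two conditional probabilities of an event of probability $\alpha$ is
\[
-\Big(\frac{\alpha(1-\alpha)}{1+\alpha}\Big)^2,\qquad-\frac{\alpha(1-\alpha)}8,\qquad-\Big(\frac{\alpha(1-\alpha)}{2-\alpha}\Big)^2
\]
in the three ranges, respectively. Every conditional probability is an $L^2$-limit of conditional probabilities given finite partitions, so finite schemes have the same infimum. Adding $\alpha^2$ and dividing by $\alpha$ gives the formula.
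\qed
\end{proof}

A \emph{cup} is a bracket in which all shortlists have size $k$, every first-stage heat has $2k$ candidates, and every later heat has two children. It is the committee version of a knockout tournament.

\begin{corollary}[\bf Approval Voting is optimal on deep brackets]\label{cor:cup}
Let $\alpha\in(0,1)$ be rational. On every bracket, AV gives each group with $|G|\ge\alpha n$ satisfaction at least $\min\{\ell(G),(2-1/\alpha)_+k\}$. Conversely, for every $\varepsilon>0$ there is a depth, independent of $k$, such that on the cup of that depth every procedure admits an election and a group with $|G|=\alpha n$, $\ell(G)\ge k$ and expected satisfaction at most $((2-1/\alpha)_++\varepsilon)k$.
\end{corollary}

\begin{proof}
Consider the trajectory of a losing common candidate under AV. Every member of $S_s$ has at least $|G|$ approvals. As the sizes do not increase, the same holds for $S_{s+1},\dots,S_t$. So each winner is approved by at least $2|G|-n$ members of $G$, which gives the first claim.

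For the converse, assume $\varepsilon\le1$. By Theorem~\ref{thm:val}(ii), some $t$ has $g_t(\alpha)\le(2-1/\alpha)_++\varepsilon/2$. Apply Theorem~\ref{thm:neg} with $\varepsilon/2$ and all sizes equal to $k$. The numbers $M_r\ge2$ in its proof are powers of two that do not depend on $k$. Replacing each heat of stage $r$ by a binary tree of depth $\log_2M_r$ yields a cup. Every procedure on this cup induces a procedure on the original bracket with the same winners.
\qed
\end{proof}

\subsection{PAV and Serial Brackets}

The rules of Theorem~\ref{thm:pos} depend on $\alpha$. PAV serves all $\alpha$ at once. By Theorem~\ref{thm:val}(i) and the next theorem, its share is within a factor $(2t)^t$ of the optimum.

\begin{theorem}[\bf PAV preserves a share of order $\alpha^t$]\label{thm:pav}
Let $0<\alpha\le1$, and let every heat use PAV. Each group with $|G|\ge\alpha n$ has
\[
\sat(G,W)\ge\min\{\ell(G),\ \beta^t(k+1)-1\},
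\]
where $\beta=\alpha/(1+\alpha)$ on arbitrary brackets and $\beta=\alpha$ on serial brackets. Conversely, for rational $\alpha<\beta<1$ there are size vectors with arbitrarily large $k$, and elections on serial brackets, in which a group with $|G|=\alpha n$ and $\ell(G)\ge k$ has $\sat(G,W)=\beta^tk$.
\end{theorem}

\begin{proof}
We start from the usual exchange inequality for PAV~\cite{Aziz17,Aziz18}. Let $S$ be a PAV shortlist of size $K$, and let $c\notin S$ belong to the pool. The $K+1$ losses in score caused by deleting one member of $S\cup\{c\}$ sum to at most $n$, and deleting $c$ causes the smallest loss. Hence
\begin{equation}\label{eq:pav}
\sum_{v:\,c\in A_v}\frac1{u_v(S)+1}\le\frac n{K+1}.
\end{equation}
Take the trajectory of a losing common candidate, and let $y_r=u_v(S_r)+1$ for a uniformly random $v\in G$. By~\eqref{eq:pav}, $\E[1/y_s]\le1/(\beta(k_s+1))$. For $r>s$, summing~\eqref{eq:pav} over the candidates of $S_{r-1}\setminus S_r$ gives
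\[
\E\Big[\frac{y_{r-1}}{y_r}\Big]\le1+\frac{|S_{r-1}\setminus S_r|}{\alpha(k_r+1)}\le\frac{k_{r-1}+1}{\beta(k_r+1)}.
\]
Here we used that $|S_{r-1}\setminus S_r|$ is at most $k_{r-1}$, and equals $k_{r-1}-k_r$ on a serial bracket. Take logarithms, apply Jensen's inequality, and add up the resulting bounds. This yields $\E[\ln y_t]\ge\ln(\beta^{t-s+1}(k+1))$, and so $\E[y_t]\ge\beta^t(k+1)$.

For the converse, fix a rational $\delta\in(0,1-\alpha)$ with $\alpha/\beta+\delta<1$. Let $k_r=kR^{t-r}$ for a large integer $R$. Divide the candidates into layers $L_0,\dots,L_t$ such that $|L_0|=k$ and $S_r=L_r\cup\dots\cup L_t$ has size $k_r$ for $r\ge1$. Each of the $\alpha n$ voters of $G$ approves a fraction $\beta^j$ of $L_j$, and each other voter approves a fraction $\delta^{t-j}$ of $L_j$. Within each of the two classes, all such ballots occur equally often. We take $k$ to be any integer for which all $\beta^jk$ and $\delta^{t-j}k$ are integers.

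For a stage $r$ and a candidate $c\in L_j$, we have
\[
\gamma_r(c):=\frac{k_r}n\sum_{v:\,c\in A_v}\frac1{u_v(S_r)}\ \longrightarrow\ \alpha\beta^{j-r}+(1-\alpha)\delta^{r-j}\qquad(R\to\infty).
\]
The limit is less than $1$ for $j=r-1$ and at least $1$ for $j\ge r$. So for large $R$, every member of $S_r$ has a larger value of $\gamma_r$ than every member of $L_{r-1}$. The PAV function satisfies $\omega(x')-\omega(x)\le(x'-x)/x$ for $x\ge1$. Summing this over the voters shows that $S_r$ is the unique PAV shortlist in the pool $L_{r-1}\cup S_r$. Thus $W=L_t$ and $\sat(G,W)=\beta^tk$.
\qed
\end{proof}

\begin{corollary}[\bf The threshold for representation is $n/k^{1/t}$]\label{cor:jr}
Fix a size vector, and call a group $G$ \emph{excluded} if $\ell(G)\ge1$ and $\sat(G,W)=0$. Under PAV, every excluded group on every $t$-stage bracket has at most $2n/k^{1/t}$ members. There is a $t$-stage bracket on which every deterministic procedure excludes, in some election, a group of at least $n/(10tk^{1/t})$ voters.
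\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:pav} with $\alpha=|G|/n$. For the second, let $\alpha=1/\lceil t(4k)^{1/t}\rceil\ge1/(5tk^{1/t})$. Then $g_t(\alpha)\le(t\alpha)^t\le1/(4k)$. Theorem~\ref{thm:neg} with $\varepsilon=1/(4k)$ gives a group of $\alpha n$ voters with a common candidate and satisfaction at most $1/2$. At least half of its members approve no winner.
\qed
\end{proof}

Parallel heats are necessary for an impossibility that covers all procedures. On a serial bracket, sequential Phragm\'en with a fixed tie-breaking order elects the same committee as in a single stage, and that committee satisfies Justified Representation~\cite{Phragmen}. For Thiele rules, however, serial brackets are already enough.

\begin{theorem}[\bf Thiele rules lose representation without parallel heats]\label{thm:serial}
Let $\alpha\in(0,1)$ be rational, let $0<\eta<1$, and suppose that $k_r\le(1-\eta)k_{r-1}$ for $2\le r\le t$. Let
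\[
\frac{t\alpha}{(1-\alpha)\eta}<\beta\le1.
\]
For all Thiele functions $\omega_1,\dots,\omega_t$, there is an election on the serial bracket with $k_1+k$ candidates, a group $G$ with $|G|=\alpha n$ and $\ell(G)\ge k$, and a winning committee $W$ such that $u_v(W)\le\eta\beta^tk$ for every $v\in G$. If no $\omega_r$ is constant on $\{0,\dots,k_r\}$, then $W$ is the only winning committee.
\end{theorem}

For example, take $(k_1,k_2)=(20,10)$, $\alpha=1/10$, $\eta=1/2$ and $\beta=0.445$. Then $\eta\beta^2k<1$, so every pair of Thiele rules violates Justified Representation. Letting $\eta\to1$ and using Theorems~\ref{thm:pos} and~\ref{thm:val}(i), we also find the best share that Thiele procedures can guarantee on serial brackets over all size vectors with large $k$. It is again $(1+o(1))(t\alpha)^t$ as $\alpha\to0$.

\begin{proof}
Fix $r$, and suppose first that $\omega_r$ is not constant on $\{0,\dots,k_r\}$. For $\lambda\ge0$, call $x$ \emph{$\lambda$-optimal} if it maximizes $\omega_r(x)-\lambda x$ on this set. Let $\phi_r$ be the maximum of $\lambda x$ over all pairs in which $x$ is $\lambda$-optimal. For each $x\ge1$ the admissible $\lambda$ form a compact set, so the maximum is attained, say at $(\lambda_r,b_r)$. It is positive, because $0$ is not $\lambda$-optimal for small $\lambda>0$. Put $\lambda'_r=\phi_r/(\eta\beta^rk_r)$, and let $x_r$ be $\lambda'_r$-optimal. By the definition of $\phi_r$, we have $x_r\le\eta\beta^rk_r$. If $\omega_r$ is constant, put $b_r=x_r=0$. In either case, let $y_r=\min\{x_1,\dots,x_r\}$.

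Take sets $C=S_0\supset S_1\supset\dots\supset S_t$ with $|S_0|=k_1+k$ and $|S_r|=k_r$, and let $D_r=S_{r-1}\setminus S_r$. There are $t+1$ classes of voters. Within each class, all ballots of the stated form occur equally often.
\begin{itemize}
\item The group $G$ has $\alpha n$ voters. Each approves all of $D_1$, exactly $y_{r-1}-y_r$ members of $D_r$ for $2\le r\le t$, and exactly $y_t$ members of $S_t$.
\item For $1\le r\le t$, the class $U_r$ has $(1-\alpha)n/t$ voters. Each approves exactly $b_r$ members of $S_r$ and nothing else.
\end{itemize}
The ballots of $G$ exist, since $y_{r-1}\le\eta\beta^{r-1}k_{r-1}\le\beta^{r-1}|D_r|$. This also shows that each member of $D_r$ is approved by at most a fraction $\beta^{r-1}$ of $G$. Every $v\in G$ has $u_v(S_r)=y_r$, so it remains to show that $S_r$ wins in the pool $S_{r-1}$. This is trivial if $\omega_r$ is constant.

Otherwise, replace $j\ge1$ members of $S_r$ by members of $D_r$. A class $U_i$ with $i<r$ gives the same total score to all $k_r$-subsets of the pool, by symmetry. A class $U_i$ with $i>r$ does not gain, since it approves only members of $S_r$. As $b_r$ is $\lambda_r$-optimal, the voters of $U_r$ lose on average at least $\lambda_rb_rj/k_r=j\phi_r/k_r$.

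If $y_r\ne x_r$, then $r\ge2$ and $y_r=y_{r-1}$, so $G$ approves nothing in $D_r$ and does not gain. If $y_r=x_r$, then $y_r$ is $\lambda'_r$-optimal, so the voters of $G$ gain on average at most $\lambda'_rj\beta^{r-1}=j\phi_r/(\eta\beta k_r)$. In both cases, the change in total score is at most
\[
\frac{nj\phi_r}{k_r}\Big(\frac{\alpha}{\eta\beta}-\frac{1-\alpha}t\Big)<0.
\]
Hence $S_r$ is the unique winner of stage $r$.
\qed
\end{proof}

\section{Discussion on the Selection of Rules}

For a designer who must use parallel heats, the number of stages matters more than the rule. With $t$ fixed, PAV in every heat already gives the best possible order $\alpha^t$, and tuned Thiele rules give the best possible constant. Randomization, voter identities and records of eliminated candidates bring no further asymptotic gain. With very many stages, the worst-case guarantee falls to that of AV. For a designer who can keep a single pool, the rule matters a great deal: Thiele rules still lose a factor of order $\alpha$ in each substantial round of elimination, whereas sequential Phragm\'en loses nothing relative to its single-stage outcome.

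These conclusions have limits. They concern sincere approval ballots that stay the same across stages, and they are worst-case statements. The elections in Theorem~\ref{thm:neg} have very many voters, and its brackets grow quickly with $t$ and $1/\varepsilon$. The optimal weights come from a minimax argument, and we have not shown that they can be taken nonincreasing.

Three questions remain open. Is there a closed form for $g_t$ when $t\ge3$? How close to $g_t(\alpha)$ can a single procedure come for all $\alpha$ simultaneously? What is the optimal guarantee on a given small bracket, such as two semi-finals followed by a final?

\end{document}
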